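# Horizon-Free Wireless Scheduling with Spare Channels: The Price of Feedback Backlog and Handovers

Claude

*Autonomous unpublished manuscript*

***Abstract*—A base-station serves $M$ of $K$ users per slot over adversarial channels and learns the outcomes after arbitrary delays. Known regret bounds for this problem grow with the horizon and the total delay. We ask how far the base-station must fall behind a benchmark that has $s$ fewer channels but may make $N$ handovers between users. For $1\le s\le M/2$ and $M\le K/2$, the minimax regret over all sufficiently long horizons is**

$$\Theta\Big(\frac{(M+N)\big(K+Mb\ln(eK/M)\big)+NK\ln(M/s)}{s}\Big),$$

**where $b$ is the largest number of reports outstanding at one time. Our algorithm `Escrow-Scheduling` attains this bound without knowing $N$, $b$ or the horizon. Against fixed benchmarks, a second mode is optimal for all $s$ at once. It follows that ordinary regret, with no spare channel, is controlled by the throughput of the $M$-th best user in place of the horizon.**

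***Index Terms*—wireless scheduling, semi-bandits, delayed feedback, resource augmentation**

## I. Introduction

A wireless scheduler often has to act before its earlier transmissions are acknowledged. Huang and Huang [1] modeled this as a semi-bandit problem with adversarial channels, in which $M$ of $K$ users are served in each of $T$ slots. Using `Banker-OMD` [2], they bounded the regret by $O(\sqrt{MK}(\sqrt T+\sqrt{D\log D}))$, where $D$ is the total delay. For channels fixed in advance, van der Hoeven et al. [3] obtained $O(\sqrt{M(KT+MD)\ln(eK/M)})$ plus terms quadratic in the largest delay. The optimal worst-case rate for $M=1$ is given in [4].

In this paper, we ask whether a little over-provisioning stops these losses from accumulating. We keep the model of [1] and let the benchmark serve only $M-s$ users, in the spirit of resource augmentation [5]. The bounds above do not answer this question, because the last $s$ users of the best $M$-set may carry no data at all. Nor can one rescale an algorithm for $M-s$ users, because service probabilities cannot exceed one.

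We show that one spare channel removes both $T$ and $D$ from the regret. Delay enters only through the peak backlog $b$. Write $\Gamma=K+Mb\ln(eK/M)$. Our results are as follows.

1) The base-station pays $O(M\Gamma/s)$ once, and $O((\Gamma+K\ln(M/s))/s)$ for each handover of the benchmark. A similar bound holds on every time window (Theorem 4).
2) Every term is necessary, including both logarithms (Theorem 7).
3) One policy, given only $K$ and $M$, attains $O(M\Gamma/s)$ against fixed benchmarks for all $s$ (Theorem 5). With handovers, no policy is optimal for all $s$ (Theorem 7).
4) The same policy has regret $O(\sqrt{M\Gamma G_M}+M\Gamma)$ in the sense of [1], where $G_M\le T$ is the total throughput of the $M$-th best user (Corollary 6).

Extra resources have been studied in online learning without delay. Falck and Orton [6] and Bhaskara et al. [7] let the learner keep the best of several actions, whereas our throughputs add. The latter work obtains horizon-free regret under full information and for stochastic bandits. With one query per round, near-optimal bandit regret on all windows is impossible [8], while an extra query permits square-root regret on each window [9]. Adaptation to an unknown number of switches is studied in [10], [11], and bounds in terms of the best arm's gain appear in [12], [13]. The peak backlog is a familiar parameter [2], [14], [15]. To our knowledge, no earlier work gives horizon-free adversarial bounds under delayed bandit feedback, or the optimal price of a handover in that setting.

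## II. Notation

Let $[K]=\{1,\dots,K\}$ and $(a)_+=\max\{a,0\}$. For $y\in[0,1]^K$, let $|y|=\sum_i y_i$. The indicator vector of a set $Y$ is $\mathbf 1_Y$. Throughout,

$$q:=M/K,\qquad \ell:=\ln(eK/M),$$

and $O,\Omega,\Theta$ hide only absolute constants.

## III. Problem Setting

In slot $t$, the environment picks $r_t\in[0,1]^K$ while the base-station picks $S_t\subseteq[K]$ with $|S_t|=M$. The environment may randomize and may react to $S_1,\dots,S_{t-1}$. Put $A_{t,i}=\mathbb 1[i\in S_t]$ and $\tilde r_{t,i}=A_{t,i}r_{t,i}$. The delivered data is $U_T=\sum_{t\le T}\sum_i\tilde r_{t,i}$.

The *report* $(t,\tilde r_t)$ arrives at the end of slot $t+d_t$. The delays are fixed in advance and hidden from the base-station. The *backlog* and *peak backlog* are

$$\mathfrak d_t:=|\{\tau<t:\tau+d_\tau\ge t\}|,\qquad b:=\max_{t\le T}\mathfrak d_t .$$

Thus $b\le\max_t d_t$, and a single very late report adds at most one to $b$. We set $\Gamma:=K+Mb\ell$.

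**Definition 1** (Regret with spare channels). *A benchmark is a non-random sequence $Y_1,\dots,Y_T$ of subsets of $[K]$ of size $m:=M-s$. It makes $\sum_{t\ge2}|Y_{t-1}\setminus Y_t|$ handovers. We define*

$$\mathfrak R_T(s,N):=\max_Y\ \mathbb E\Big[\sum_{t=1}^T\sum_{i\in Y_t}r_{t,i}-U_T\Big],$$

*where the maximum is over benchmarks with at most $N$ handovers.*

The pseudo-regret of [1] is $\mathfrak R_T(0,0)$. All proofs are deferred to the appendix.

## IV. Preliminaries

### A. Sorted Systematic Sampling

The algorithm of [1] may use any distribution of $S_t$ with the prescribed marginals. We use this freedom to obtain a bound on every sample path, by means of Madow's systematic sampling [16].

Let $p\in[0,1]^K$ satisfy $|p|=M$, and let $v\in\mathbb R_+^K$. The procedure `Sample`$(p,v)$ tiles $[0,M)$ with half-open intervals of lengths $p_i$, in order of non-increasing $v_i$. It draws $\xi$ uniformly from $[0,1)$ and returns the owners of the points $\xi,\xi+1,\dots,\xi+M-1$.

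**Lemma 1.** *The returned set $S$ has $M$ elements and satisfies $\mathbb P[i\in S]=p_i$. Moreover, $\sum_{i\in S}v_i\le\langle p,v\rangle+\max_iv_i$ always holds.*

### B. The `Escrow` Framework

`Banker-OMD` keeps an account for each past slot. We keep one for each *user*. Delivered data is credited to the user's balance, and a larger balance buys a larger share of service. When the shares exceed their budget, users pay rent. An unacknowledged transmission is held in escrow: it raises the user's share as though it had succeeded, but bears no rent.

The rent step resembles Young's Landlord algorithm for caching [17]. In the language of mirror descent it is a projection with a floor, as used for tracking in [18]. The two step sizes below play the role of the hybrid regularizer in [4]. Bandit updates without explicit importance weights also appear in [19].

The framework takes a real slack $\sigma\in(0,M/2]$ and a real backlog allowance $B\ge B_0:=K/(M\ell)$. Note that $B_0\ge1$. Define

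$$\beta:=\frac{\sigma}{10K},\qquad\eta:=\frac{\sigma}{10MB},\qquad\bar\kappa:=\max\Big\{1,\min\Big\{\frac\beta\eta,\frac{M}{\max\{\sigma,1\}}\Big\}\Big\}.$$

The *share function* $h$ solves

$$h(0)=\beta,\qquad h'=\min\{\eta,\ \beta\max\{1,h/q\}\}$$

up to the point $\bar z$ where it reaches 1, and equals 1 afterwards. Let $z_0\le\bar z$ satisfy $h(z_0)=q$. The credit per unit of data at share $x$ is

$$\kappa(x):=\max\{1,\min\{\bar\kappa,q/x\}\}.$$

This function is non-increasing and equals 1 for $x\ge q$. The product $x\kappa(x)$ is non-decreasing and at most $x+q$. Finally, let

$$W(z):=\int_0^z\frac{du}{\kappa(h(u))},\qquad\Phi(z):=\int_0^z\frac{du}{h(u)\kappa(h(u))}.$$

---

**Algorithm 1:** `Escrow`$(\sigma,B)$

**Initialize:** balances $z_i\leftarrow z_0$ and escrows $e_i\leftarrow0$ for all $i\in[K]$.

**In each slot $t$:**

1. Let $z_i(\lambda)=\Phi^{-1}((\Phi(z_i)-\lambda)_+)$. Find the least rent $\lambda_t\ge0$ with $\sum_ih(z_i(\lambda_t))\le M-\sigma+K\beta$. Set $z_i\leftarrow z_i(\lambda_t)$.
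2. With $u_i=z_i+e_i$, set $x_{t,i}\leftarrow h\big(u_i+\kappa(h(u_i))\big)$ and $v_{t,i}\leftarrow\kappa(x_{t,i})$.
3. Set $\gamma_t\leftarrow(M-|x_t|)/(K-|x_t|)$ and $p_{t,i}\leftarrow x_{t,i}+\gamma_t(1-x_{t,i})$.
4. Serve $S_t\leftarrow$ `Sample`$(p_t,v_t)$. Set $e_i\leftarrow e_i+A_{t,i}v_{t,i}$.
5. For each arriving report $(\tau,\tilde r_\tau)$, set $e_i\leftarrow e_i-A_{\tau,i}v_{\tau,i}$ and $z_i\leftarrow\min\{\bar z,\ z_i+v_{\tau,i}\tilde r_{\tau,i}\}$.

---

A run of Algorithm 1 is *valid* if at most $B$ of its reports are outstanding at the start of each of its slots. The next lemma says that the slack covers both exploration and escrow.

**Lemma 2.** *In every slot of a valid run, $\gamma_t\in[\beta,1]$ and $\sum_iA_{t,i}v_{t,i}\le4M$. In particular, Line 4 is well defined.*

To state the guarantee, put $\hat r_{t,i}:=\tilde r_{t,i}/x_{t,i}$ and

$$g_t(y):=\langle y,\hat r_t\rangle-\sum_i\tilde r_{t,i},\qquad C_B:=30M^2B\ell,\qquad H_B:=\frac{10}\sigma\Big(K\ln\frac{10eM}\sigma+3MB\ell\Big).$$

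**Theorem 3** (`Escrow` bound). *The following hold on every sample path of a valid run.*

*(a) Every rent satisfies $\lambda_t\le C_B/\sigma^2$. For every initial segment $I$ of the run and every $y\in[0,1]^K$ with $|y|\le M$,*

$$\sum_{t\in I}g_t(y)\le\frac{C_B}\sigma+(|y|-M+\sigma)\sum_{t\in I}\lambda_t .$$

*(b) Let $\sigma$ be an integer, and let $(Y_t)_{t\in I}$ be sets of size $M-\sigma$ with $N$ handovers. If $I$ is an initial segment, then*

$$\sum_{t\in I}g_t(\mathbf 1_{Y_t})\le C_B/\sigma+NH_B .$$

*For any other interval $I$ of the run, this holds with $N+M$ in place of $N$.*

## V. The `Escrow-Scheduling` Algorithm

Our scheduler learns $B$ by doubling. In *tuned mode* it is given $s$. In *universal mode* it is not, and it halves the slack whenever enough rent has been collected. Thus accumulated rent takes the place of time in the step-size schedule.

---

**Algorithm 2:** `Escrow-Scheduling`

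**Input:** $K$, $M$, and, in tuned mode, $s$.

**Initialize:** $\sigma_1\leftarrow s$ in tuned mode, and $\sigma_1\leftarrow M/2$ in universal mode. Set $(\sigma,B)\leftarrow(\sigma_1,B_0)$ and start a run of `Escrow`$(\sigma,B)$.

**In each slot $t$:**

1. If $\mathfrak d_t>B$, double $B$ until $B\ge\mathfrak d_t$, set $\sigma\leftarrow\sigma_1$, and start a new run.
2. Otherwise, in universal mode, if the total rent of the current run is at least $C_B/\sigma^2$, halve $\sigma$ and start a new run.
3. Execute one slot of the current run, ignoring reports from earlier runs.

---

**Remark.** The functions $h$ and $\Phi$ are piecewise elementary. Apart from updating accounts, a slot requires one sort and one monotone search in a single variable.

**Theorem 4.** *Let $M\le K$, and let $s$ be an integer with $1\le s\le M/2$. The tuned mode satisfies the following.*

*(a) For all $T$ and $N$,*

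$$\mathfrak R_T(s,N)\le\frac{120(M+N)\Gamma+10NK\ln(M/s)}{s}.\tag{1}$$

*(b) On any fixed window of $[T]$, the expected regret against a benchmark with $N$ handovers in that window obeys (1) with $N+M$ in place of $N$.*

*(c) With probability at least $1-\delta$, simultaneously for all $T$ and all sets $Y$ of size $M-s$,*

$$\sum_{t=1}^T\sum_{i\in Y}r_{t,i}-U_T\le\frac{120M\Gamma}s+\frac{20MK}s\ln\frac{4K}{M\delta}.$$

By (c), if the backlog is bounded, the realized shortfall against the best $M-s$ users in hindsight is almost surely bounded for all time.

**Theorem 5.** *Let $1\le M\le K$. For all $T$, all real $s\in(0,M]$ and all $y\in[0,1]^K$ with $|y|=M-s$, the universal mode satisfies*

$$\mathbb E\Big[\sum_{t=1}^T\langle y,r_t\rangle-U_T\Big]\le O(M\Gamma/s).$$

Since $s$ may be arbitrarily small, this also bounds the regret of [1]. Let $G_1\ge\dots\ge G_K$ be the numbers $\mathbb E\sum_{t\le T}r_{t,i}$ in sorted order, and let $U^*=G_1+\dots+G_M$.

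**Corollary 6.** *The universal mode satisfies*

$$\mathfrak R_T(0,0)\le O\Big(\min\big\{\sqrt{M\Gamma G_M}+M\Gamma,\ \sqrt{\Gamma U^*}\big\}\Big).$$

**Remark.** The first bound does not depend on how much data the best $M-1$ users can receive. For a constant delay $d$, the second is at most $O(\sqrt{MKT}+M\sqrt{dT\ell})$. Compared with [3], this removes the logarithm from the first term and all additive terms, and it allows channels that react to the schedule. For irregular delays, bounds in $b$ and bounds in $D$ are incomparable.

## VI. Lower Bounds

**Theorem 7.** *Let $M\le K/2$, let $s$ be an integer with $1\le s\le M/2$, and let every delay equal $b\ge0$.*

*(a) Fix $N\ge0$ and a sufficiently large $T$. For every policy, even one that knows $s,N,b,T$, some environment forces*

$$\mathfrak R_T(s,N)\ge\Omega\Big(\frac{(M+N)\Gamma+NK\ln(M/s)}s\Big).$$

*(b) Let $s\le M/10^4$, and suppose a policy has $\mathfrak R_T(1,0)\le o(T)$ uniformly over environments. Then for all large $T$ there are an environment and an $N$, growing linearly in $T$, with $\mathfrak R_T(s,N)\ge\Omega(NK\ln(M/s))$.*

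Part (a) matches Theorem 4(a), and its case $N=0$ matches Theorem 5. Part (b) explains why there are two modes: a policy that keeps up with $M-1$ fixed users overpays for handovers by a factor of order $s$.

The term $\ln(M/s)$ is forced by a jammer that overhears the schedule. As the base-station grows more confident that a user is good, the jammer shrinks that user's advantage. Each doubling of confidence then costs about the same throughput per good user, and about $\log(M/s)$ doublings are needed.

## VII. Conclusion

With one spare channel, the cost of learning under delayed feedback depends on the peak backlog and on the number of handovers, but not on the horizon or the total delay. We determined this cost up to constants for $s\le M/2$ and $M\le K/2$. We have not determined it outside that range, nor shown that the factor $\ln(M/s)$ is needed for channels fixed in advance.

## Appendix: Technical Proofs

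### A. Proof of Lemmas 1 and 2

*Proof of Lemma 1.* A half-open interval of length $p_i\le1$ contains at most one of the points, and contains one with probability $p_i$.

Let $v(\cdot)$ be the step function that equals $v_i$ on the interval of user $i$. It is non-increasing, so $v(\xi+j)\le\int_{\xi+j-1}^{\xi+j}v$ for $j\ge1$. These integrals sum to at most $\langle p,v\rangle$, and $v(\xi)\le\max_iv_i$. □

*Proof of Lemma 2.* Line 1 is well defined: the sum there is continuous and non-increasing in $\lambda$, and equals $K\beta$ at $\lambda=\Phi(\bar z)$.

We use induction on the slot. The claim for earlier slots and validity give $\sum_ie_i\le4MB$. Since $h$ is $\eta$-Lipschitz,

$$\sum_ih(u_i)\le M-\sigma+K\beta+4\eta MB=M-\sigma/2 .$$

Next we show that

$$x_{t,i}-h(u_i)\le2\beta\,(1+h(u_i)/q).\tag{2}$$

If $\kappa(h(u_i))>1$, then $1<\bar\kappa\le\beta/\eta$, and the left side is at most $\eta\bar\kappa\le\beta$. Otherwise $x_{t,i}=h(u_i+1)$. Since $h'\le(\beta/q)(h+q)$, the left side is then at most $(h(u_i)+q)(e^{\beta/q}-1)$. As $\beta/q\le1/20$, this proves (2).

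Summing (2) gives $|x_t|\le M-\sigma/2+4K\beta=M-K\beta$. Hence $\gamma_t\in[\beta,1]$.

The sum $\sum_ih(z_i)$ starts at $M$. Only rent lowers it, and never below $M-\sigma+K\beta$. Therefore $|p_t|-|x_t|\le\sigma$. Using $\bar\kappa\le M/\max\{\sigma,1\}$, we get

$$\langle p_t,v_t\rangle\le\sum_i(x_{t,i}+q)+\sigma\bar\kappa\le3M .$$

Lemma 1 and $\bar\kappa\le M$ complete the induction. □

### B. Proof of Theorem 3

*Step 1: a potential.* Define the *true balance*

$$w_i:=z_i+\sum_{\tau\text{ outstanding}}v_{\tau,i}\tilde r_{\tau,i}.$$

The algorithm does not know it, but $z_i\le w_i\le z_i+e_i$. For $y\in[0,1]^K$, let

$$P_y:=\sum_i\big(W(w_i)-y_i\Phi(w_i)\big).$$

We follow $P_y$ through one slot.

*Rent.* Let $\lambda$ grow from 0 to $\lambda_t$. While $z_i>0$, both $z_i$ and $w_i$ fall at rate $h(z_i)\kappa(h(z_i))$. Since $w_i\ge z_i$, the monotonicity of $\kappa(x)$ and of $x\kappa(x)$ gives

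$$\frac{dW(w_i)}{d\lambda}\le-h(z_i),\qquad\frac{d\Phi(w_i)}{d\lambda}\ge-1 .$$

Users with $z_i=0$ do not move, and their shares total at most $K\beta$. So for $\lambda<\lambda_t$, the shares of the other users total at least $M-\sigma$. Hence $P_y$ changes by at most $(|y|-M+\sigma)\lambda_t$.

*Transmission.* Line 4 raises $w_i\le u_i$ by $v_{t,i}\tilde r_{t,i}$. Since $x_{t,i}\ge h(u_i)$, we have $v_{t,i}\le\kappa(h(u_i))$. Thus $h(w_i)\le x_{t,i}$ throughout the increase. Along it, $W'\le1/v_{t,i}$ and $\Phi'\ge1/(x_{t,i}v_{t,i})$. So $W(w_i)$ grows by at most $\tilde r_{t,i}$, and $\Phi(w_i)$ grows by at least $\hat r_{t,i}$. Hence $P_y$ changes by at most $-g_t(y)$.

*Reports.* Line 5 changes $w_i$ only if $z_i$ is truncated. In that case $w_i$ decreases within $[\bar z,\infty)$, where $W'=\Phi'=1$. Since $y_i\le1$, the potential does not increase.

Writing $P_y(t)$ for the value at the start of slot $t$, we have shown

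$$g_t(y)\le P_y(t)-P_y(t+1)+(|y|-M+\sigma)\lambda_t.\tag{3}$$

*Step 2: estimates.* Since $MB\ell\ge K$,

$$\frac1\beta\le\frac\ell\eta=\frac{C_B}{3M\sigma}.\tag{4}$$

We have $W(z)\le z$ for all $z$. For $z\le\bar z$, the bound $h'\ge\min\{\beta,\eta\}$ gives

$$z\le h(z)(1/\beta+1/\eta).\tag{5}$$

Substituting $x=h(z)$,

$$\Phi(\bar z)-\Phi(z_0)\le\int_q^1\Big(\frac1{\eta x}+\frac q{\beta x^2}\Big)dx\le\frac{\ell-1}\eta+\frac1\beta,\tag{6}$$

$$\Phi(z_0)=\frac1{\min\{\beta,\eta\}}\int_\beta^q\frac{dx}{x\kappa(x)}\le\frac{\ln(10M/\sigma)}{\min\{\beta,\eta\}}.\tag{7}$$

Since $W\ge0$ and $\Phi-W$ is constant on $[\bar z,\infty)$, we always have

$$-P_y\le\sum_iy_i(\Phi-W)(w_i)\le|y|\,\Phi(\bar z).\tag{8}$$

We also use the inequality $(\sigma/M)\ln(10M/\sigma)\le3/2$, valid for $\sigma\le M/2$.

*Step 3: part (a).* By (4), (6) and (7),

$$\lambda_t\le\Phi(\bar z)\le\frac{C_B}{3M\sigma}\Big(\ln\frac{10M}\sigma+2\Big)\le\frac{C_B}{\sigma^2}.$$

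The initial potential is $KW(z_0)-|y|\Phi(z_0)$. By (4), (5), (6) and (8), its total decrease is at most

$$KW(z_0)+M\big(\Phi(\bar z)-\Phi(z_0)\big)\le M(2/\beta+\ell/\eta)\le C_B/\sigma .\tag{9}$$

Summing (3) proves (a).

*Step 4: part (b).* Now $\sigma\ge1$. We claim that

$$\Phi(z_0)\le\frac{\ln(10M/\sigma)}\beta+\frac5{2\eta}.$$

For $\beta\le\eta$ this follows from (7). For $\beta>\eta$, insert

$$\frac1{x\kappa(x)}\le\frac1q+\frac1{\bar\kappa x}\qquad\text{and}\qquad\frac1{\bar\kappa}\le\frac\eta\beta+\frac\sigma M$$

into the integral in (7).

At the start of each slot, $w_i\le\bar z+B\bar\kappa$, and $B\bar\kappa\le1/(10\eta)$. With (6), this gives

$$\Phi(w_i)\le\Phi(\bar z)+\frac1{10\eta}\le\frac{\ln(10eM/\sigma)}\beta+\frac{\ell+2}\eta\le H_B .$$

Sum (3) with $y=\mathbf 1_{Y_t}$. The rent terms vanish, and each handover raises the potential by at most $H_B$. On an initial segment, the boundary terms are bounded by (9).

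Suppose instead that $I$ starts later. After the rent of the preceding slot, $\sum_iz_i\le M(1/\beta+1/\eta)$ by (5). After that slot's transmission, $\sum_ie_i\le4M(B+1)\le M/\eta$. Reports do not raise $w_i$. So at the start of $I$,

$$P_y\le\sum_iw_i\le M(1/\beta+2/\eta)\le C_B/\sigma .$$

By (8), $-P_y\le MH_B$ at the end of $I$. This proves (b). □

### C. Proof of Theorems 4 and 5 and Corollary 6

Every run in Algorithm 2 is valid. The last value of $B$ is at most $\max\{B_0,2b\}$, so the distinct values of $B$ satisfy

$$\sum_BC_B\le30M^2\ell\,(2B_0+4b)\le120M\Gamma.\tag{10}$$

Given the past and $r_t$, the mean of $\hat r_{t,i}$ is $r_{t,i}p_{t,i}/x_{t,i}\ge r_{t,i}$. Hence $\mathbb Eg_t(y)$ bounds the expected regret of slot $t$ against any non-random $y$.

*Proof of Theorem 4.* Every run has $H_B\le(10K\ln(M/s)+70\Gamma)/s$. Summing Theorem 3(b) over runs and using (10) gives (a). A window meets at most one run in a non-initial interval, which gives (b).

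For (c), fix $i$ and $t$ and drop the indices. Lemma 2 gives $1-p\le(1-\beta)(1-x)$. Hence $(1-p)e^{\beta u}\le1-x<1$ for $u\in[0,1]$. The function

$$\psi(u):=-\frac1\beta\ln\frac{e^{-\beta u}-1+p}{p}$$

is therefore well defined on $[0,1]$. It satisfies $\psi(0)=0$ and $\psi'(u)=1/(1-(1-p)e^{\beta u})\le1/x$. Given the past and $r_t$,

$$\mathbb Ee^{-\beta\hat r}\le1-p+pe^{-\beta\psi(r)}=e^{-\beta r}.$$

All runs share the same $\beta$, so $\exp(\beta\sum_{t\le T}(r_{t,i}-\hat r_{t,i}))$ is a supermartingale. Let

$$Z_i:=\sup_{T\ge0}\sum_{t\le T}(r_{t,i}-\hat r_{t,i}).$$

Ville's maximal inequality gives $\mathbb P[Z_i>u]\le e^{-\beta u}$, and hence $\mathbb Ee^{\beta Z_i/2}\le2$. For every $m$-set $Y$, convexity gives

$$\exp\Big(\frac\beta{2m}\sum_{i\in Y}Z_i\Big)\le\frac1m\sum_{i=1}^Ke^{\beta Z_i/2}.$$

By Markov's inequality, the right side is at most $2K/(m\delta)$ with probability at least $1-\delta$. Combine this with $M/2\le m\le M$ and the pathwise bound $\sum_{t\le T}g_t(\mathbf 1_Y)\le120M\Gamma/s$. □

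*Proof of Theorem 5.* Fix a value of $B$. Its runs $j=1,\dots,J$ have slacks $\sigma_j=M2^{-j}$ and total rents $\Lambda_j$. The restart rule and Theorem 3(a) give $\Lambda_j\le2C_B/\sigma_j^2$ for all $j$, and $\Lambda_j\ge C_B/\sigma_j^2$ for $j<J$. Run $j$ contributes at most

$$C_B/\sigma_j+(\sigma_j-s)\Lambda_j\le3C_B/\sigma_j-s\Lambda_j$$

to $\sum_tg_t(y)$. If $J=1$, the total is at most $6C_B/M\le6C_B/s$. Otherwise, keeping only the negative term of run $J-1$, it is at most

$$\frac{6C_B}{\sigma_J}-\frac{sC_B}{4\sigma_J^2}\le\frac{36C_B}s .$$

Sum over $B$ using (10) and take expectations. □

*Proof of Corollary 6.* Let $Y$ consist of the best $M$ users. First, lower the entry of the $M$-th best user in $\mathbf 1_Y$ by $s\le1$. Theorem 5 gives $\mathfrak R_T(0,0)\le sG_M+O(M\Gamma/s)$. Take $s=\min\{1,\sqrt{M\Gamma/G_M}\}$.

Second, $y=(1-s/M)\mathbf 1_Y$ gives $\mathfrak R_T(0,0)\le sU^*/M+O(M\Gamma/s)$. If $U^*\ge\Gamma$, take $s=M\sqrt{\Gamma/U^*}$. Otherwise, $\mathfrak R_T(0,0)\le U^*\le\sqrt{\Gamma U^*}$. □

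### D. Proof of Theorem 7

Each construction below draws a seed before play, and the seed determines the benchmark. Conditioning on a seed whose expected regret is at least the average gives an admissible environment and a non-random benchmark. Longer horizons are handled by appending zero rewards.

The first two games have no handovers. Playing $1+\lfloor N/m\rfloor\ge(M+N)/(2M)$ independent copies in succession uses at most $N$ handovers. Put $k=\lfloor K/m\rfloor$ and $\epsilon=s/m\le1$.

*1) The delay term.* We hold rewards constant on blocks, as in [20]. If $\epsilon\le1/2$, let $\alpha=2$ and $n_0=\lfloor1/(4\epsilon^2)\rfloor$. Otherwise, let $\alpha=3$ and $n_0=1$. Since $K/m\ge2(1+\epsilon)$, we have $k\ge\alpha$. Thus $J:=\lfloor\log_\alpha k\rfloor=\Omega(\ell)$.

Give each label in $[\alpha]^J$ to exactly $m$ users. Unlabeled users always have reward 0. The game has $J$ stages, each made of $n_0$ blocks of $b+1$ slots. For each block of stage $j$, draw a uniform digit in $[\alpha]$. Throughout the block, users whose $j$-th digit matches have reward 1, and the others have reward 0.

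No report from a block arrives before the block's last decision. So the policy earns at most $M(b+1)n_0/\alpha$ per stage in expectation. The benchmark uses the label whose $j$-th digit is a most frequent digit of stage $j$, for every $j$.

For $\alpha=3$, the regret per stage is at least $m(b+1)(1-(1+\epsilon)/3)\ge m(b+1)/3$.

For $\alpha=2$, a sum of $n_0$ independent signs has mean absolute value at least $\sqrt{n_0/3}$, by Hölder's inequality and its second and fourth moments. The regret per stage is thus at least

$$m(b+1)\Big(\frac12\sqrt{\frac{n_0}3}-\frac{\epsilon n_0}2\Big)\ge m(b+1)\sqrt{n_0}\Big(\frac1{2\sqrt3}-\frac14\Big).$$

Both bounds are $\Omega(m(b+1)/\epsilon)$. Over all stages and copies, the regret is

$$\Omega\big((M+N)M(b+1)\ell/s\big).\tag{11}$$

It remains to force $MK/s$ and $NK\ln(M/s)/s$, since the latter dominates $NK/s$ up to a constant. From now on we give the policy immediate feedback, which can only help it.

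*2) The case $s>M/10^4$.* Here $\ln(M/s)=O(1)$. If $k<16$, then (11) suffices.

Otherwise, form $m$ groups of $k$ users. For $T_0=\lfloor k/16\rfloor$ slots, one uniformly chosen user per group has reward 1, and all other users have reward 0. The benchmark serves the $m$ good users.

Reveal the outcomes of transmissions one at a time. Each of the first $\lfloor k/2\rfloor$ distinct users tried in a group is good with conditional probability at most $2/k$. At most $2MT_0/k$ groups receive more tries than that. So the policy finds at most $4MT_0/k\le m/2$ good users in expectation, and its regret is at least $mT_0/2=\Omega(K)$. The copies together give $\Omega((M+N)K/M)=\Omega((M+N)K/s)$.

*3) The case $s\le M/10^4$: the jammer.* Let $M$ *steady* users have reward $1/2$ in every slot. The other $n=K-M\ge K/2$ users are *jammed*. Set

$$\rho=\frac m{64n},\qquad a=\frac{8s}n,\qquad L=\ln\frac\rho{4a}.$$

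Then $12a\le\rho\le1/64$, $L\ge1$ and $L=\Theta(\ln(M/s))$.

Jammed users have independent hidden states $X_{t,i}\in\{0,1\}$, where 1 means *good*. Each state starts as Bernoulli$(\rho)$. Between slots, it is redrawn from that law with probability $\nu$, where $\nu\rho\le a$. The number $F$ of state changes has mean at most $2\nu\rho nT$. We will always choose parameters with

$$128\,\nu\rho nT\le N.\tag{12}$$

Let $\mathcal H_t$ contain the policy's random seed and all decisions and observed outcomes before slot $t$. Let $\pi_{t,i}=\mathbb P[X_{t,i}=1\mid\mathcal H_t]$. Using fresh coins, the jammer draws

$$r_{t,i}\sim\mathrm{Bernoulli}\big(\tfrac12+(2X_{t,i}-1)\Delta_{t,i}\big),\qquad\Delta_{t,i}=\tfrac14\min\{1,a/\pi_{t,i}\}\,\mathbb 1[\pi_{t,i}\le\tfrac14].$$

By induction, the likelihood factorizes over users. Hence the states are independent given $\mathcal H_t$, and the jammer can compute $\pi_{t,i}$ from user $i$'s past outcomes by Bayes' rule. Note that $\pi_{t,i}\Delta_{t,i}\le a/4$, with equality when $a\le\pi_{t,i}\le1/4$. With sums over $t\le T$ and jammed $i$, define

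$$Q=\sum_{t,i}\mathbb P[\pi_{t,i}<a],\qquad E=\mathbb E\sum_{t,i}A_{t,i}\Delta_{t,i}.$$

*The policy's throughput.* A jammed user has conditional mean $\frac12-(1-2\pi_{t,i})\Delta_{t,i}\le\frac12-\frac12\Delta_{t,i}$. Therefore

$$\mathbb EU_T\le MT/2-E/2.\tag{13}$$

*The benchmark's throughput.* If $F>N$, use $m$ fixed steady users. Otherwise, list the currently good users by index, then the steady users by index, and let $Y_t$ be the first $m$ entries. Each state change causes at most one handover.

Let $\mathcal B_t$ be the event that $F>N$ or that more than $m$ users are good in slot $t$. By Markov's inequality and (12), $\mathbb P[\mathcal B_t]\le1/32$. With $V_t=\sum_iX_{t,i}\Delta_{t,i}$, the benchmark's expected reward in slot $t$ is at least

$$m/2+\mathbb EV_t-\mathbb E[V_t\mathbb 1_{\mathcal B_t}].$$

Conditional independence and $na\ge1$ give $\mathbb EV_t^2\le(na/4)^2+na/16\le2(na/4)^2$. By Cauchy–Schwarz, $\mathbb E[V_t\mathbb 1_{\mathcal B_t}]\le na/16$. Also $\mathbb P[\pi_{t,i}>1/4]\le4\rho\le1/16$, so

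$$\sum_t\mathbb EV_t\ge\frac a4\Big(\frac{15}{16}nT-Q\Big).$$

Combining these bounds with (13) and $na=8s$, the expected regret is at least

$$\frac78sT-\frac a4Q+\frac E2.\tag{14}$$

*The cost of information.* Let $\phi(\pi)=\pi\ln(e\rho/\pi)$ for $\pi\le\rho$, and $\phi(\pi)=\rho$ for $\pi>\rho$. Then $\phi$ is concave and non-decreasing, and $\phi(\pi)+\pi\ln\pi$ is convex.

Fix $t,i$ and condition on $\mathcal H_t$. Let $\pi^+$ be the posterior of $X_{t,i}$ after slot $t$. It has mean $\pi$, and equals $\pi$ if the user is not served. If the user is served, the outcome $r$ is binary with mean in $[1/4,3/4]$, so

$$\mathrm{Var}(\pi^+)=\frac{(2\Delta\pi(1-\pi))^2}{\mathrm{Var}(r)}\le\frac{64}3\pi^2\Delta^2 .$$

Apply Jensen's inequality to $\phi(\pi)+\pi\ln\pi$, and then use $\ln u\le u-1$. This gives

$$\phi(\pi)-\mathbb E\phi(\pi^+)\le\mathbb E\Big[\pi^+\ln\frac{\pi^+}\pi\Big]\le\frac{\mathrm{Var}(\pi^+)}\pi\le6a\Delta .$$

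Hence

$$\mathcal I:=\sum_{t,i}\mathbb E\big[\phi(\pi_{t,i})-\phi(\pi^+_{t,i})\big]\le6aE.\tag{15}$$

By (14) and (15), the regret is at least $7sT/8$ whenever $\mathcal I\ge3a^2Q$.

*Forcing $MK/s$.* Take $\nu=0$ and $T=\lfloor\rho/(6a^2)\rfloor\ge1$. By concavity, $\mathbb E\phi(\pi_{t,i})$ is non-increasing in $t$, and it starts at $\rho$. Since $\phi(a)\le\rho/2$, for every $t\le T$ the contribution of user $i$ to $\mathcal I$ is at least

$$\rho-\mathbb E\phi(\pi_{t,i})\ge\frac\rho2\,\mathbb P[\pi_{t,i}<a].$$

Averaging over $t$ gives $\mathcal I\ge\rho Q/(2T)\ge3a^2Q$. The regret is therefore $\Omega(s\rho/a^2)=\Omega(MK/s)$.

*Forcing $NK\ln(M/s)/s$.* Redrawing gives $\pi_{t+1,i}=\pi^+_{t,i}+\nu(\rho-\pi^+_{t,i})$, which never lowers $\phi$.

Suppose $\pi_{t,i}<a$. Every outcome has probability in $[1/4,3/4]$ under either state, so $\pi^+_{t,i}\le3a$. Redrawing then raises the posterior by at least $\frac34\nu\rho$ and leaves it at most $4a$. On that range $\phi'\ge L$. Since $\phi(\pi_{1,i})=\rho$ is the maximum of $\phi$, telescoping yields

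$$\mathcal I\ge\tfrac34\nu\rho LQ.\tag{16}$$

Take $\nu\rho=4a^2/L\le a$ and $T=\lfloor NL/(512a^2n)\rfloor$. Then (12) holds and $\mathcal I\ge3a^2Q$. The regret is at least $\Omega(NKL/s)-s$. The subtracted term is absorbed by taking the larger of this bound and the bound $\Omega(MK/s)$. Together with (11) and case 2, this proves (a).

*Part (b).* Use the jammer with $\nu\rho=64a/(nL)\le a$ and $N=\lceil128\nu\rho nT\rceil$. For large $T$, we have $N=\Theta(sT/(KL))$.

Comparison with $M-1$ steady users shows that the policy earns at least $MT/2-T$ for large $T$. By (13), $E\le2T$. Then (15) and (16) give $48aQ/n\le12aT$, so $Q\le nT/4$. By (14), the regret is at least $3sT/8=\Omega(NK\ln(M/s))$. □
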